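# On the consistency of predictor augmentation in fixed dimension

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Predictor augmentation estimates the rank of a matrix by appending artificial noise to the predictor and recording which sample eigenvectors load on that noise. We give a short proof of the consistency theorem of Luo and Li for this method. The dimensions are fixed, the matrix estimator is consistent, and a normalized Schur complement of the estimator is contiguous to Lebesgue measure and bounded in probability. The proof rests on one deterministic inequality, which bounds the loadings below by a polynomial in the Schur complement, up to the estimation error. It requires no comparison between the eigenvectors of two matrices. Boundedness in probability is only implicit in the original statement, and we show by example that the statement is false without it.

*Some key words*: Contiguity; Controllability matrix; Dimension reduction; Order determination; Schur complement.

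## 1. INTRODUCTION

A dimension reduction method typically reports the leading eigenvectors of an estimate $\widehat M$ of a positive semi-definite matrix $M$. The number of eigenvectors worth reporting is the rank $d$ of $M$. Luo & Li (2021) proposed to estimate $d$ by appending independent noise to the predictor. The first $d$ eigenvectors of the augmented estimate then put almost no weight on the new coordinates, whereas the later ones put appreciable weight on them. The difficult part of the theory is the claim about the later eigenvectors, whose eigenvalues all collapse to zero.

Three types of argument have been used for this claim. The first relies on rotational invariance of the noise, which makes the later eigenvectors uniformly distributed in direction. It underlies §3 and §5 of Luo & Li (2021), and the beta limit obtained by Radojičić et al. (2022) for tensor data with Gaussian noise. The second uses random matrix theory. In this way Radojičić & Virta (2025) showed that the estimator can fail in a Gaussian spiked model whose dimension is proportional to the sample size, and they proposed a consistent modification.

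The third type needs neither invariance nor normality. To our knowledge, its only instance is the proof of the main result of Luo & Li (2021), their Theorem 3, and of the supporting Theorem 2. That proof first uses contiguity to show that the eigenvectors of a Schur complement have no negligible entries. A separate approximation result, their Lemma A, then transfers this property to the eigenvectors of the augmented estimate. We rely here on the account in their §4, and have not consulted their Supplementary Material.

In this paper we prove these two theorems without using the eigenvectors of the Schur complement. A single matrix identity shows that a small loading forces an explicit polynomial in the Schur complement to be small, and contiguity makes that event unlikely. There are no eigenvalue gaps to control within the collapsing cluster and no eigenvectors to match. Beyond elementary algebra and measure theory, we use only Weyl's inequality and the fact that a nonzero polynomial vanishes on a null set.

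One point in the original statement has to be made precise. The Schur complement is multiplied by a factor that Luo and Li describe only as appropriate. We take this to mean that the product is bounded in probability, as it is when they verify their assumption. If the factor is left unrestricted, both theorems are false; see §5. We therefore work under exactly their displayed assumptions and prove the conclusions on every event where the product is bounded by a constant. Their theorems follow for any normalizing factor. We do not treat their separate results on invariant models, growing dimension or principal component analysis.

The polynomial we use is the determinant of the controllability matrix of Kalman (1960). Its connection with eigenvectors is the Popov–Belevitch–Hautus test (Hautus, 1969), and its almost sure nonvanishing is known (O'Rourke & Touri, 2015; Menara et al., 2017). The idea of applying contiguity near a null set, and the final comparison of values of the objective function, are due to Luo & Li (2021). The new step is the inequality in Lemma 2.

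## 2. THE PREDICTOR AUGMENTATION ESTIMATOR

Let the predictor have dimension $p$ and the appended noise have dimension $r\ge1$, both fixed as the sample size $n$ grows. Let $M$ be a $p\times p$ positive semi-definite matrix of rank $d$, where $0\le d\le p$. The augmented parameter is the $(p+r)\times(p+r)$ matrix

$$
M^*=\begin{pmatrix}M&0\\0&0\end{pmatrix}. \tag{1}
$$

Write $\|\cdot\|$ for the Euclidean or spectral norm. We assume that the symmetric estimator $\widehat M^*$ satisfies

$$
h_n=\|\widehat M^*-M^*\|=o_P(1). \tag{2}
$$

Let $\lambda_k$ and $\widehat\lambda_k$ be the eigenvalues of $M^*$ and $\widehat M^*$ in decreasing order. Let $\widehat\beta_k$ be any corresponding orthonormal eigenvectors of $\widehat M^*$, and let $\widehat\beta_{k,S}$ consist of the last $r$ entries of $\widehat\beta_k$.

Let the columns of $B$ and $\Gamma$ be orthonormal bases of the column space and the null space of $M^*$, so that $\Gamma$ has $m=p+r-d$ columns. The Schur complement and its rescaled version are the symmetric $m\times m$ matrices

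$$
T_n=\Gamma^\intercal\widehat M^*\Gamma-(\Gamma^\intercal\widehat M^*B)(B^\intercal\widehat M^*B)^{-1}(B^\intercal\widehat M^*\Gamma),\qquad V_n=f(n)T_n,
$$

where $f(n)$ is a scalar. Terms involving $B$ are absent when $d=0$. For $d\ge1$ the inverse exists whenever $h_n<\lambda_d$; where it does not exist, $T_n$ may be defined arbitrarily.

Identify a symmetric matrix with its upper triangle, and let $\mu$ be Lebesgue measure on such matrices. The contiguity assumption is that, for any Borel sets $A_n$,

$$
\mu(A_n)\to0\quad\text{implies}\quad P(V_n\in A_n)\to0. \tag{3}
$$

Conditions (1), (2) and (3) are Assumptions (8), (12) and (13) of Luo & Li (2021). We call $f(n)$ a normalizing factor if

$$
V_n=O_P(1). \tag{4}
$$

The augmentation is repeated a fixed number $s$ of times, giving identically distributed copies of $\widehat M^*$. Let $\widehat\beta_{k,S,j}$ be the value of $\widehat\beta_{k,S}$ in the $j$th copy; symbols without the index $j$ refer to the first copy. The estimator $\widehat d$ is any minimizer over $k=0,\ldots,p$ of

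$$
\Phi(k)=\sum_{i=1}^k\frac1s\sum_{j=1}^s\|\widehat\beta_{i,S,j}\|^2+\frac{\widehat\lambda_{k+1}}{1+\sum_{i=1}^{k+1}\widehat\lambda_i}.
$$

Nothing below changes if the eigenvalues in $\Phi$ are averaged over the copies.

## 3. A MOTIVATING SPECIAL CASE

Let $e\in\mathbb R^m$ be the transposed last row of $\Gamma$. By (1), the last coordinate vector of $\mathbb R^{p+r}$ lies in the null space of $M^*$. Hence $\|e\|=1$, and $e^\intercal\Gamma^\intercal v$ is the last entry of $v$ for every $v\in\mathbb R^{p+r}$. For a symmetric $m\times m$ matrix $V$, define

$$
K(V)=(e,Ve,\ldots,V^{m-1}e),\qquad D(V)=\det K(V).
$$

To see why $D$ is relevant, suppose that $d=0$ and $\Gamma$ is the identity matrix. Then $\widehat\beta_k$ is an eigenvector of $V_n$ with eigenvalue $\ell=f(n)\widehat\lambda_k$, so

$$
K(V_n)^\intercal\widehat\beta_k=(e^\intercal\widehat\beta_k)\,(1,\ell,\ldots,\ell^{m-1})^\intercal .
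$$

If $V_n$ is bounded and the last entry of $\widehat\beta_k$ is small, then $K(V_n)$ is nearly singular and $D(V_n)$ is small. Under (3) this is unlikely, because of the following known fact. All proofs are given in the Appendix.

**LEMMA 1.** *We have $D(V)\ne0$ for $\mu$-almost every $V$.*

## 4. CONSISTENCY IN THE GENERAL CASE

When $d>0$ and $k>d$, the vector $\Gamma^\intercal\widehat\beta_k$ satisfies the eigenvector equation for $V_n$ only approximately. The calculation in §3 uses nothing but that equation, so it tolerates the error. The result is a deterministic inequality.

**LEMMA 2.** *Suppose (1) holds, and let $c>0$. There is a constant $C$, depending only on $c$ and $M^*$, such that whenever $\|V_n\|\le c$,*

$$
|D(V_n)|\le C\,(\|\widehat\beta_{k,S}\|+h_n)\qquad(k=d+1,\ldots,p+r).
$$

The two lemmas give the jump in the loadings at $k=d+1$. As in Luo & Li (2021), write $W_n=\Omega_P^+(1)$ if $P(W_n>\delta_n)\to1$ for every sequence $\delta_n=o_P(1)$.

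**THEOREM 1.** *Suppose (1), (2) and (3) hold. Then*

*(i) for $k=1,\ldots,d$, we have $\|\widehat\beta_{k,S}\|^2=o_P(1)$;*

*(ii) for $k=d+1,\ldots,p+r$, every $c>0$ and every $\delta_n=o_P(1)$,*

$$
P\big(\|\widehat\beta_{k,S}\|^2\le\delta_n,\ \|V_n\|\le c\big)\to0 .
$$

*In particular, if (4) also holds, then $\|\widehat\beta_{k,S}\|^2=\Omega_P^+(1)$ for every $k>d$.*

The eigenvalue term of $\Phi$ rules out $k<d$, and the loading of the $(d+1)$th eigenvector rules out $k>d$. This yields the main result.

**THEOREM 2.** *Suppose (1), (2) and (3) hold. Then $P(\widehat d\ne d,\ \|V_n\|\le c)\to0$ for every $c>0$. In particular, if (4) also holds, then*

$$
\lim_{n\to\infty}P(\widehat d=d)=1 .
$$

The final assertions of Theorems 1 and 2 are the conclusions of Theorems 2 and 3 of Luo & Li (2021). The extreme cases $d=0$ and $d=p$ are included. No rate is required in (2), the noise need not be normal, and the nonzero eigenvalues of $M$ need not be distinct.

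## 5. THE ROLE OF THE NORMALIZING FACTOR

Luo & Li (2021) justify (3) by taking $f(n)=n$ in situations where $V_n$ converges in distribution, and (4) is then automatic. Condition (4) would also follow from contiguity to a fixed probability measure. It does not follow from (3), because $\mu$ has infinite mass.

In fact, without a restriction on $f(n)$, condition (3) holds whenever each $T_n$ has a density $g_n$. To see this, choose $b_n>0$ with $P\{g_n(T_n)>b_n\}\le1/n$, and take $f(n)=b_n^{1/q}$ with $q=m(m+1)/2$. Then $P(V_n\in A)\le1/n+\mu(A)$ for every Borel set $A$. The next example shows that (1), (2) and (3) alone do not give consistency.

*Example* 1. Let $p=r=1$ and $M^*=0$, so that $d=0$, and let $\Gamma=I_2$. Let $W$ be a symmetric $2\times2$ matrix whose three free entries are independent and uniform on $(0,1)$. It can be computed from the augmented sample by applying the distribution function of a continuous noise variable to three of its generated values. For constants $t_n\in(0,1]$ tending to zero, put

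$$
\widehat M^*=t_n\begin{pmatrix}2&0\\0&1\end{pmatrix}+t_n^2W,\qquad f(n)=t_n^{-2}.
$$

This estimator is positive definite, and (1) and (2) hold. The matrix $V_n=t_n^{-1}\operatorname{diag}(2,1)+W$ is uniform on a translate of the unit cube. Hence $P(V_n\in A)\le\mu(A)$, and (3) holds.

Uniformly in $W$, Weyl's inequality gives $\widehat\lambda_1=2t_n+O(t_n^2)$ and $\widehat\lambda_2=t_n+O(t_n^2)$. The second row of the eigenvector equation gives

$$
|\widehat\lambda_1-t_n-t_n^2W_{22}|\,|\widehat\beta_{1,S}|\le t_n^2 ,
$$

so $\widehat\beta_{1,S}=O(t_n)$ in every copy. Thus the loading is negligible, and

$$
\Phi(0)=2t_n+O(t_n^2),\qquad\Phi(1)=t_n+O(t_n^2).
$$

Consequently $\widehat d=1\ne d$ with probability one for all large $n$.

Given any positive sequence $c_n\to\infty$, the choice $t_n=\min(1,4/c_n)$ makes $\|V_n\|\le2/t_n+2\le c_n$ for large $n$. Therefore the constant $c$ in Theorems 1 and 2 cannot be replaced by any divergent sequence, however slowly it grows.

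## APPENDIX

We use Weyl's inequality in the form $|\widehat\lambda_k-\lambda_k|\le h_n$ (Horn & Johnson, 2013, §4.3). We also use the fact that the zero set of a real polynomial that is not identically zero has Lebesgue measure zero (Okamoto, 1973).

*Proof of Lemma* 1. Since $D$ is a polynomial in the free entries of $V$, it suffices to find one $V$ with $D(V)\ne0$. Extend $e_1=e$ to an orthonormal basis $e_1,\ldots,e_m$, and take $V=\sum_{i<m}(e_ie_{i+1}^\intercal+e_{i+1}e_i^\intercal)$. By induction, for $j<m$ the vector $V^je$ equals $e_{j+1}$ plus a linear combination of $e_1,\ldots,e_j$. Hence the columns of $K(V)$ are linearly independent. ∎

*Proof of Lemma* 2. Here $O(a)$ denotes a quantity whose norm is at most $a$ times a constant depending only on $c$ and $M^*$. Since $D$ is bounded on $\{\|V\|\le c\}$, we may assume that $h_n$ is smaller than any given positive constant of this kind.

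Fix $k>d$ and put $y=\Gamma^\intercal\widehat\beta_k$. Since $|\widehat\lambda_k|\le h_n$, we have $\|M^*\widehat\beta_k\|\le2h_n$. Hence $B^\intercal\widehat\beta_k=O(h_n)$ and $\|y\|=1+O(h_n)$.

Put $R=(\Gamma^\intercal\widehat M^*B)(B^\intercal\widehat M^*B)^{-1}$, which is $O(h_n)$ because $\Gamma^\intercal M^*=0$. Block elimination gives

$$
T_n\Gamma^\intercal=(\Gamma^\intercal-RB^\intercal)\widehat M^* .
$$

Indeed, both sides give $0$ when multiplied on the right by $B$, and both give $T_n$ when multiplied on the right by $\Gamma$. Applying this identity to $f(n)\widehat\beta_k$ yields

$$
V_ny=\ell\{y+O(h_n)\},\qquad\ell=f(n)\widehat\lambda_k .
$$

Taking norms shows that $|\ell|\le2c$ for small $h_n$. Thus $V_ny=\ell y+O(h_n)$, and by iteration $V_n^jy=\ell^jy+O(h_n)$ for $j<m$. Since $e^\intercal y$ is the last entry of $\widehat\beta_k$,

$$
e^\intercal V_n^jy=O(\|\widehat\beta_{k,S}\|+h_n)\qquad(j=0,\ldots,m-1).
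$$

These numbers are the entries of $K(V_n)^\intercal y$. Multiplying that vector by the adjugate of $K(V_n)^\intercal$, which is $O(1)$, gives $D(V_n)\,y=O(\|\widehat\beta_{k,S}\|+h_n)$. The lemma follows because $\|y\|\ge1/2$ for small $h_n$. ∎

*Proof of Theorem* 1. (i) The last $r$ rows of $M^*$ vanish, so the last $r$ rows of $\widehat M^*\widehat\beta_k=\widehat\lambda_k\widehat\beta_k$ give $|\widehat\lambda_k|\,\|\widehat\beta_{k,S}\|\le h_n$. For $k\le d$ we have $\widehat\lambda_k\to\lambda_k>0$ in probability, and the claim follows.

(ii) With $C$ as in Lemma 2, we have $C(|\delta_n|^{1/2}+h_n)=o_P(1)$. Choose constants $\varepsilon_n\to0$ that exceed this quantity with probability tending to one, and let

$$
A_n=\{V:\|V\|\le c,\ |D(V)|\le\varepsilon_n\}.
$$

By Lemma 1 and dominated convergence, $\mu(A_n)\to0$. By Lemma 2 and (3),

$$
P\big(\|\widehat\beta_{k,S}\|^2\le\delta_n,\ \|V_n\|\le c\big)\le P(V_n\in A_n)+o(1)\to0 .
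$$

Under (4), $\limsup_nP(\|V_n\|>c)\to0$ as $c\to\infty$, which gives the last assertion. ∎

*Proof of Theorem* 2. The eigenvalue term of $\Phi(k)$ converges in probability to $\lambda_{k+1}/(1+\sum_{i=1}^{k+1}\lambda_i)$. This limit is positive for $k<d$ and zero for $k\ge d$. By Theorem 1(i), applied to each copy, $\Phi(d)=o_P(1)$. Hence $P\{\Phi(k)\le\Phi(d)\}\to0$ for $k<d$. For $d<k\le p$,

$$
\Phi(k)-\Phi(d)\ge s^{-1}\|\widehat\beta_{d+1,S}\|^2-o_P(1),
$$

so Theorem 1(ii) gives $P\{\Phi(k)\le\Phi(d),\ \|V_n\|\le c\}\to0$. Summing over the finitely many $k\ne d$ proves the first assertion. Under (4), letting $c\to\infty$ proves the second. ∎
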